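# On the number of trees at which BART becomes a Gaussian process

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Additive Regression Trees (BART) tends to a Gaussian process (GP) regression as the number of trees $m$ grows, and in experiments this limit predicts worse than a moderate $m$. I determine how the passage takes place when $m$ grows with the sample size $n$, for the original tree prior in any fixed dimension. Up to logarithmic factors, the worst-case mean squared error on functions of bounded Hardy–Krause variation is
$$\max\{n^{-2/3},\ \min\{m^3/n^2,\ n^{-1/2}\}\}$$
for every $m$ from a power of $\log n$ to infinity. Thus BART is minimax up to $n^{4/9}$ trees and no further, and has the slower rate of its GP limit from $n^{1/2}$ trees on. In between, the posterior lets only $m^3/n$ trees split. Two more thresholds complete the picture. Data generated by BART and by the GP become indistinguishable at $m=n^{3/4}$, and their posterior means become uniformly equivalent at $m=n$. The exponents of all four thresholds are sharp and do not depend on the dimension.

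## 1 Introduction

**BART.** The model of Chipman et al. (2010) writes a regression function as a sum of $m$ random trees, with leaf variance proportional to $1/m$. By the central limit theorem, the prior is a GP in the limit $m\to\infty$ (Linero 2017).

**The number of trees.** Chipman et al. (2010) noticed that accuracy slowly deteriorates once $m$ is large. Bhandari et al. (2026) document the same effect in simulations. Petrillo (2024) derived the exact kernel of the limit, and found on 42 datasets that the limit predicts worse on average than BART with the same hyperparameters. He notes that no scaling of $m$ with $n$ is known, asks how well the BART prior is approximated by a simple Normal mixture, and raises the possibility that jumps are what the GP handles badly. These are questions about the joint limit in $m$ and $n$.

**Earlier theory.** The contraction theorems of Ročková and Saha (2019), Ročková and van der Pas (2020), Linero and Yang (2018) and Jeong and Ročková (2023) give upper bounds for an $m$ that is fixed or has a prior. Heo and Jeong (2026) give a lower bound that comes from the approximation error of axis-aligned forests.

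The closest work is McCartan and Huang (2026). For symmetric trees, they prove weak convergence to the GP and identify its reproducing kernel Hilbert space. They also show that ridge regression on about $n^{1/3}$ trees drawn from the prior, with a suitable penalty, is minimax on that space. Those trees are not updated by the data, whereas my subject is the full posterior.

On the larger class of bounded Hardy–Krause variation, constrained least squares has squared error $n^{-2/3}$ up to logarithms (Fang et al. 2021; Ki and Guntuboyina 2026). A fixed GP prior cannot match this even in one dimension (Agapiou and Wang 2024), where Brownian motion gives $n^{-1/2}$ (van der Vaart and van Zanten 2008; Castillo 2008). I know of no result that locates BART between these two rates as a function of $m$.

**Summary of the results.** Section 2 fixes the model. Section 3 gives the risk for each $m$, with matching lower bounds, and Section 4 determines when the GP can stand in for BART. Up to logarithms, the thresholds are as follows.

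| $m$ | What happens at this point |
|---|---|
| $n^{4/9}$ | The error leaves the minimax rate $n^{-2/3}$ and grows as $m^3/n^2$. |
| $n^{1/2}$ | The error reaches the GP rate $n^{-1/2}$, and the fraction of trees that split reaches its prior value. |
| $n^{3/4}$ | The two prior predictive distributions merge in total variation. |
| $n$ | The two posterior means merge uniformly over the class. |

All proofs are in Appendix A.

## 2 Theory

### 2.1 The BART prior

The data are $Y=f_0+\xi\in\mathbb R^n$ with $\xi\sim\mathcal N(0,I)$. They are observed at fixed predictors $x_1,\dots,x_n\in\mathbb R^p$, with no ties along any axis. The splitting grid has one cutpoint between each pair of consecutive observed values. I can therefore replace each coordinate by its rank, so that $x_i\in\{1,\dots,n\}^p$.

A *box* $R$ is a product of integer intervals in $\{1,\dots,n\}$. Its indicator on the design is $1_R\in\mathbb R^n$. Norms $|\cdot|$ are Euclidean, so $|1_R|^2$ counts the points in $R$.

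The trees $T=(T_1,\dots,T_m)$ are independent and follow the specification in Petrillo (2024, §2.1). A node at depth $d$ that still contains a cutpoint splits with probability $\alpha(1+d)^{-\beta}$, where $0<\alpha<1$ and $\beta>0$. The axis, and then the cutpoint, are uniform among those available. Leaf values are i.i.d. $\mathcal N(0,1/m)$, and $f$ is the sum of the trees. As in Ročková and Saha (2019), the error variance and the prior variance of $f$ are fixed to 1.

I identify a tree with its set of leaves. A tree is *active* if it has at least one split, and a *stump* if it has exactly one. The number of active trees is $k$.

### 2.2 The Gaussian process limit

Given the forest, $f\sim\mathcal N(0,\Sigma_T)$, where
$$\Sigma_T=\frac1m\sum_{j=1}^m\sum_{R\in T_j}1_R1_R^\top .$$
The prior mean $\Sigma$ of this matrix does not depend on $m$. It is the kernel matrix computed by Petrillo (2024). By $m=\infty$ I mean the prior $f\sim\mathcal N(0,\Sigma)$.

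### 2.3 Assumptions and notation

**Design.** I assume that every box satisfies
$$|1_R|^2\le C_0\big(n\operatorname{vol}(R)+\sqrt n\big),\qquad \operatorname{vol}(R)=\#R/n^p. \tag{1}$$
This is automatic for $p=1$. It holds with probability tending to one for i.i.d. predictors with a bounded copula density.

**Regression functions.** For fixed $V>0$, let
$$\mathcal F=\Big\{\sum_Rc_R1_R:\ \sum_R|c_R|\le V\Big\}.$$
This class contains every function whose Hardy–Krause variation plus absolute value at the anchor is at most $V$. It allows jumps and interactions of all orders.

**Errors.** I write $\Pi$ and $\Pi_Y$ for prior and posterior probabilities or expectations, and $E$ for expectation over $\xi$. With $\hat f_m=\Pi_Y[f]$, put
$$\mathcal E_m=E|\hat f_m-f_0|^2,\qquad \mathcal Q_m=E\,\Pi_Y|f-f_0|^2 .$$
These are the total squared errors of the posterior mean and of a posterior draw, so $\mathcal E_m\le\mathcal Q_m$.

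**Logarithms.** Let $L=\log n$, with $n$ always sufficiently large. The constants $c,C>0$ depend only on $p,\alpha,\beta,V,C_0$. The following symbols all allow logarithmic factors:

- $a\lesssim b$ means $a\le CL^Cb$;
- $a\asymp b$ means $a\lesssim b\lesssim a$;
- $a\ll b$ means $L^Aa\le b$, for a sufficiently large constant $A$.

## 3 The risk as a function of the number of trees

**Theorem 1.** *Let $r_m=\max\{n^{-2/3},\min\{m^3/n^2,n^{-1/2}\}\}$.*

1. *If $1\ll m\le\infty$, then $\ \sup_{f_0\in\mathcal F}\mathcal E_m/n\asymp\sup_{f_0\in\mathcal F}\mathcal Q_m/n\asymp r_m$.*
2. *If $n^{4/9}\ll m\le\infty$, then $\mathcal E_m/n\asymp\mathcal Q_m/n\asymp r_m$ for every $f_0\in\mathcal F$.*
3. *Every estimator has worst-case mean squared error at least $cn^{-2/3}$ on $\mathcal F$.*

*Proof.* See Section A.4.

Part 2 says that the loss from too many trees is not confined to hard cases. It occurs at every function in the class, including $f_0=0$. The next theorem identifies its cause.

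**Theorem 2.** *Let $f_0\in\mathcal F$.*

1. *If $n^{4/9}\ll m\le\sqrt n$, then $E\,\Pi_Y[k]\asymp m^3/n$.*
2. *If $\sqrt n\le m<\infty$, then $E\,\Pi_Y[(k/m-\alpha)^2]\lesssim\sqrt n/m$.*

*Proof.* See Section A.4.

A priori, a fraction $\alpha$ of the trees is active. Below $\sqrt n$ trees, the data reduce this fraction to about $m^2/n$. This is reminiscent of how overfitted mixtures empty their superfluous components (Rousseau and Mengersen 2011).

A rough count, which is not part of the proof, explains the exponent. Suppose $k$ trees are active. Activating one more has prior odds of about $m/k$. The new split isolates about $n/k$ points, whose level has prior variance $1/m$ and sampling variance $k/n$. The marginal likelihood therefore falls by a factor of about $\sqrt{mk/n}$. The two effects balance at $k=m^3/n$, and each active tree then fits one degree of freedom of noise.

The usual prior mass condition (Ghosal and van der Vaart 2007) does not detect this law. By Lemma 4, it fails at the minimax rate throughout $n^{1/3}\ll m\le n^{4/9}$, where BART is nonetheless minimax.

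The law is also not specific to $\mathcal F$. Define the cost of a general $f_0$ as
$$H=\min_g\big\{|f_0-g|^2+m|\mu|^2+(K_0+1)L\big\}.$$
Here $g$ ranges over sums of at most $m/2$ trees, $K_0$ is their total number of leaves, and $\mu$ is the vector of their leaf values.

**Theorem 3.** *Let $2\le m\le\sqrt n$, and let $f_0$ have entries in $[-V,V]$. Condition (1) is not required. Then*
$$\mathcal Q_m\lesssim H+m^3/n .$$
*If $m^3/n\ge CH$, then $\mathcal E_m\asymp\mathcal Q_m\asymp E\,\Pi_Y[k]\asymp m^3/n$.*

*Proof.* See Section A.2.

So extra trees cost nothing, up to logarithms, until $m$ reaches $(nH)^{1/3}$. On $\mathcal F$ one has $H\lesssim n^{1/3}$, which gives $n^{4/9}$.

## 4 Equivalence with the GP limit

Equal rates do not make two models interchangeable. Here I consider two stronger notions of equivalence.

### 4.1 Prior predictive distributions

Let $P_m$ be the law of $Y$ when the regression function is drawn from the prior with $m$ trees.

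**Theorem 4.** *The total variation distance between $P_m$ and $P_\infty$ tends to $0$ if $m\gg n^{3/4}$, and to $1$ if $1\ll m\ll n^{3/4}$.*

*Proof.* See Section A.5.

Above the threshold, the Bayes factor between BART and the GP tends to 1 under either model. If some of the $n$ outcomes are held out, the two joint predictive distributions for them also merge. Below the threshold, an explicit kurtosis statistic separates the models.

### 4.2 Posterior means

Data from a fixed $f_0$ need not be typical under either prior, so uniform agreement can take more trees.

**Theorem 5.**

1. *If $\sqrt n\ll m\ll n$, there is a box $R$ with the following property. For $f_0=V1_R$, the average of $E\hat f_m$ over the points of $R$ tends to $V$, while that of $E\hat f_\infty$ is at most $3V/4$. Moreover,*
$$E|\hat f_m-\hat f_\infty|^2\gtrsim\sqrt n\asymp\mathcal E_\infty .$$
2. *If $n\ll m<\infty$, then*
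$$\sup_{f_0\in\mathcal F}E|\hat f_m-\hat f_\infty|^2\lesssim1+n^{3/2}/m,$$
*which is $o(\inf_{f_0\in\mathcal F}\mathcal E_\infty)$.*

*Proof.* See Section A.6.

Thus BART recovers narrow features that the GP smooths away, and keeps this advantage until there are about as many trees as observations.

## 5 Conclusions

**Results.** At fixed hyperparameters, the infinite trees limit of BART is worse than a moderate forest by a factor $n^{1/6}$ in mean squared error, up to logarithms. The gap opens between $n^{4/9}$ and $n^{1/2}$ trees. This supports the empirical finding of Petrillo (2024), and Theorem 5 supports his suggestion about jumps.

**Applications.** Any rule $m=n^a$ with $0<a\le4/9$ is minimax on $\mathcal F$ up to logarithms. The GP is a faithful surrogate for BART from $n^{3/4}$ trees on average over the prior, and from $n$ trees uniformly over $\mathcal F$.

**Limits.** The results concern the exact posterior and the error at the design points. They assume known noise variance, a fixed prior scale, and no minimum leaf size. They say nothing about a GP with tuned hyperparameters. The logarithmic exponents grow with $p$, and the constants involve $\alpha/(1-\alpha)$, so the thresholds are not numerical prescriptions for small samples.

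**Extensions.** It remains to remove the logarithms and to treat a prior on the leaf scale. It would also be useful to know whether the standard sampler finds the sparse forests of Theorem 2.

## A Proofs

### A.1 Preliminaries

I drop the subscript $m$ where possible, and put
$$v=f-f_0,\qquad \ell=\langle\xi,v\rangle-\tfrac12|v|^2,\qquad Z(\xi)=\Pi[e^\ell],\qquad Z_0=Z(0).$$
Then $\Pi_Y[\phi]=\Pi[\phi e^\ell]/Z(\xi)$ and $Ee^\ell=1$. For an orthogonal projection $P$, let $\mathcal Q^P=E\,\Pi_Y|Pv|^2$. Let $u_s$ be the indicator of the ranks above $s$ on a given axis, by default the first.

I use three standard Gaussian formulas. For $\Omega\succeq0$ and $a\in\mathbb R^n$,
$$\Pi\big[e^{-v^\top\Omega v/2}\mid T\big]\le\det(I+\Omega^{1/2}\Sigma_T\Omega^{1/2})^{-1/2}, \tag{2}$$
$$\Pi\big[e^{-|v|^2/2}\mid T\big]=\det(I+\Sigma_T)^{-1/2}\,e^{-f_0^\top(I+\Sigma_T)^{-1}f_0/2}, \tag{3}$$
$$a^\top(I+\Sigma_T)^{-1}a=\min_\mu\Big\{\big|a-\textstyle\sum\mu_R1_R\big|^2+m|\mu|^2\Big\}. \tag{4}$$
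The sum in (4) runs over the leaves of all the trees.

Given $T$ and $Y$, the vector $f$ has mean $f_T=Y-(I+\Sigma_T)^{-1}Y$ and covariance at most $I$. Hence $\Pi_Y|v|^2\le n+(|Y|+|f_0|)^2$. By Cauchy–Schwarz, an event of probability $O(n^{-4})$ contributes $O(1)$ to all the expected errors below. I call such events negligible.

**Lemma 1.** *(a) Let $\phi$ be a function of the parameters, and $G$ an event invariant under $\xi\mapsto-\xi$. Then*
$$E\big[\Pi_Y[\phi]\mid G\big]\le\log E\big[\Pi[e^{\phi+\ell}]\mid G\big]-\log Z_0 .$$
*In particular,*
$$E\,\Pi_Y[\phi]\le\log\Pi[e^\phi]-\log Z_0. \tag{5}$$

*(b) We have $E\langle\xi,\hat f\rangle\le\mathcal Q$ and $\mathcal Q^P\le\mathcal E+\sqrt{\mathcal E\operatorname{rank}P}$. So if $\mathcal Q^P\gtrsim x$ and $\operatorname{rank}P\lesssim x$, then $\mathcal E\gtrsim x$.*

*Proof.* (a) By Jensen's inequality, $\Pi_Y[\phi]\le\log\Pi[e^{\phi+\ell}]-\log Z(\xi)$. Average over $G$, using that $\log$ is concave, $\log Z$ is convex, and $E[\xi\mid G]=0$.

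(b) The Jacobian of $\hat f$ with respect to $Y$ is the posterior covariance. Gaussian integration by parts (Stein 1981) gives
$$E\langle P\xi,\hat f-f_0\rangle=E\operatorname{tr}\big(P\operatorname{Cov}(f\mid Y)\big)=\mathcal Q^P-E|P(\hat f-f_0)|^2 .$$
Take $P=I$ for the first claim. For the second, apply Cauchy–Schwarz to the left side. ∎

**Lemma 2.** *For each $t$, $\Pi[e^{t|T_1|}\mid\text{root rule}]\le C_t$. Any given tree with $N$ leaves has probability at least $n^{-CN}$. Each stump has probability at least $c/n$.*

*Proof.* Choose $d_0\ge1$ such that the split probabilities from depth $d_0$ on are at most $e^{-t}/8$. There are at most $4^r$ tree shapes with $r$ splits. So the number $r$ of splits in a subtree rooted at depth $d_0$ satisfies $\Pi[e^{tr}]\le2$. There are at most $2^{d_0}$ such subtrees, and they are conditionally independent. This gives $C_t=(2e^t)^{2^{d_0}}$.

In the probability of a given tree, each leaf contributes a factor of at least $1-\alpha$. Each split at depth $d\le pn$ contributes at least $\alpha(1+d)^{-\beta}/(pn)$. The other two claims follow. ∎

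**Lemma 3.** *(a) If $\dim\mathcal V\le j$, at most $(2j+1)(8t+1)$ values of $s$ satisfy $\operatorname{dist}^2(u_s,\mathcal V)\le t$.*

*(b) For each $b>0$ there is an orthogonal projection $P$ of rank $\lesssim n/b$ with $|(I-P)1_R|^2\le b$ for all boxes $R$.*

*(c) If $f_0\in\mathcal F$ and $m\gg1$, then $H\lesssim n^{1/3}+\sqrt m$.*

*Proof.* (a) Let $h=\lfloor8t\rfloor+1$, and keep every $h$-th of the values in question. The differences between consecutive kept $u_s$ are orthogonal. Each has squared norm at least $h$, and squared distance from $\mathcal V$ at most $4t<h/2$. After normalization, each has squared projection on $\mathcal V$ above $1/2$. These projections sum to at most $j$, so at most $2j+1$ values were kept.

(b) Let $D=\lceil\log_2n\rceil$. A dyadic box is a product of intervals of the form $(i2^j,(i+1)2^j]$, and its shape is its list of side lengths. There are at most $(D+1)^p$ shapes, and dyadic boxes of one shape are disjoint. Every box is a disjoint union of dyadic boxes, at most $2^p$ of each shape.

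Let $P$ project on the span of the dyadic boxes that hold more than $b/(2D+2)^p$ points. There are $\lesssim n/b$ of them. The other pieces of any box hold at most $b$ points in total.

(c) Write $f_0$ as a sum over shapes of terms $\sum_Qc_Q1_Q$, each with $\sum_Q|c_Q|\le2^pV$. For one shape, Hölder's inequality gives
$$\sum_Q\big(c_Q^2|1_Q|^2\big)^{1/3}\le(2^pV)^{2/3}n^{1/3}.$$
Keep the boxes with $c_Q^2|1_Q|^2\ge1$. At most $Cn^{1/3}$ boxes are kept, and the discarded part has squared norm at most $Cn^{1/3}$.

Let $t_Q=\lceil\sqrt m|c_Q|\rceil\le C\sqrt m$. For each $t\le\max t_Q$, build a tree whose leaves include all the kept $Q$ with $t_Q\ge t$. Give these leaves the value $c_Q/t_Q$, and the others the value 0. Dyadic bisection of one axis after another does this with at most $pD$ splits per box. These trees sum to the kept part, and every leaf value satisfies $m\mu_R^2\le1$.

Since $\sum t_Q\le C(n^{1/3}+\sqrt m)$, summing over shapes gives the bound on $H$. The number of trees used is at most $CL^p\sqrt m\le m/2$. ∎

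### A.2 Proof of Theorem 3

Put $\kappa=m^3/n$ and $\kappa_*=\min\{\kappa,m\}$. Let $K$ be the total number of leaves of the active trees.

For later use I allow the wider range $2\le m\le\sqrt nL^{2p+5}$, in which $\kappa\asymp\kappa_*$. I prove the lower bounds under the hypothesis $\kappa_*\ge CH$. For $m\le\sqrt n$ this is the hypothesis of the theorem.

The next two lemmas bound Gaussian-weighted prior masses from above and below. The large factor $(1-\alpha)^m$ appears in both and will cancel.

**Lemma 4.** *Let $P$ be an orthogonal projection with $|(I-P)1_R|^2\le b$ for all boxes, where $b\ge0$. Let $\Omega=\lambda I+\Lambda P$ with $\lambda,\Lambda>0$. If $\kappa b\le c\lambda n$, then*
$$\Pi\big[e^{3K-v^\top\Omega v/2}\big]\le C(1-\alpha)^me^{C\kappa/\Lambda}.$$

*Proof.* Condition on the set of active trees, and number them $1,\dots,k$. Let $w_j$ be the indicator of the upper side of the root split of $T_j$. It is a sum of leaves of $T_j$, so
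$$\Sigma_T\succeq\sum_{j\le k}\frac{w_jw_j^\top}{m|T_j|}.$$
Let $\mathcal V_j$ be the span of $w_1,\dots,w_{j-1}$, and put $X_j=\min_{a\in\mathcal V_j}(w_j-a)^\top\Omega(w_j-a)$. Add the rank one terms to the determinant in (2) one at a time. The $j$-th multiplies it by at least $1+X_j/(m|T_j|)$. Therefore
$$\Pi\big[e^{-v^\top\Omega v/2}\mid T\big]\le\prod_{j\le k}|T_j|^{1/2}(1+X_j/m)^{-1/2}.$$
Given the root rules, Lemma 2 bounds the expectation of $\prod_je^{3|T_j|}|T_j|^{1/2}$ by $C^k$.

If $X_j\le t$, then $\operatorname{dist}^2(w_j,\mathcal V_j)\le t/\lambda$ and $\operatorname{dist}^2(w_j,P\mathcal V_j)\le t/\Lambda+b$. Apply Lemma 3(a) to both subspaces. Given the earlier roots,
$$\Pi(X_j\le t)\le\frac{Cj}n\Big(1+\frac t\Lambda+\min\Big\{b,\frac t\lambda\Big\}\Big).$$
Now integrate this bound, capped at 1, against $\frac1{2m}(1+t/m)^{-3/2}\,dt$. This density has mass 1 and is at most $\sqrt m\,t^{-3/2}$. Since $\int_0^\infty\min\{1,at\}t^{-3/2}dt=4\sqrt a$, the conditional mean of $(1+X_j/m)^{-1/2}$ is at most
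$$h_j=C\Big(\frac jn+\sqrt{\frac{mj}{\Lambda n}}+\frac jn\sqrt{\frac{mb}\lambda}\Big).$$

Sum over the active sets, using $\binom mk\le m^k/k!$. The expectation in the lemma is at most $(1-\alpha)^m\sum_k\prod_{j\le k}(Cmh_j/j)$. With $a=C\sqrt{\kappa/\Lambda}$,
$$\frac{Cmh_j}j\le\frac{Cm}n+\frac a{\sqrt j}+C\sqrt{\frac{\kappa b}{\lambda n}}\le\frac14+\frac a{\sqrt j}\le\frac12\max\Big\{1,\frac{4a}{\sqrt j}\Big\}.$$
Since $(16a^2)^r/r!\le e^{16a^2}$ for all $r$, the $k$-th product is at most $2^{-k}e^{8a^2}$. ∎

**Lemma 5.** *There is a constant $\theta>0$ such that $\log Z_0\ge m\log(1-\alpha)+\theta\kappa_*-CH$.*

*Proof.* Let $q=\lfloor\theta\kappa_*\rfloor\le m/2$. Consider the forests whose first trees are those that attain $H$. Among the remaining trees, of which there are at least $m/2$, require exactly $q$ stumps on the first axis and no other active tree. By Lemma 2, these forests have total probability at least
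$$n^{-CK_0}(1-\alpha)^m(cm/q)^q .$$
If $q=0$, the factors with exponent $q$ are omitted here and below.

For such a forest, (4) gives $f_0^\top(I+\Sigma_T)^{-1}f_0\le H$. Let $s_1\le\dots\le s_q$ be the cutpoints of the stumps. From $(\mathbf1-u)(\mathbf1-u)^\top\preceq2\,\mathbf1\mathbf1^\top+2uu^\top$ we get
$$\Sigma_T\preceq S+\frac3m\sum_{j\le q}u_{s_j}u_{s_j}^\top,$$
where $S\succeq0$ has rank at most $K_0+1$ and trace at most $3n$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, and $S$ contributes at most $CH$.

The Gram matrix of the $u_{s_j}$ is $U\operatorname{diag}(d_j)U^\top$. Here $U$ is the upper triangular matrix of ones, and $d_j=s_{j+1}-s_j$ with $s_{q+1}=n$. We have $\det U=1$, and the diagonal of $U^{-1}U^{-\top}$ is at most 2. By Hadamard's inequality and the inequality of the means,
$$\det\Big(I+\frac3m\sum_ju_{s_j}u_{s_j}^\top\Big)\le\prod_j\Big(2+\frac{3d_j}m\Big)\le\Big(2+\frac{3n}{mq}\Big)^q .$$
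By (3),
$$Z_0\ge(1-\alpha)^me^{-CH}\Big(c\min\{m/q,\sqrt{\kappa/q}\}\Big)^q .$$
For small $\theta$, the base of the last power is at least $e$. The rounding in $q$ is absorbed because $H\ge L$. ∎

**Upper bound.** Let $G$ be the following event: for every $j\ge0$ and every list of $j$ boxes, the projection of $\xi$ on the span of $f_0$, $\mathbf 1$ and those boxes has squared norm at most $C_1(j+1)L$. There are at most $n^{2p}$ boxes. By a $\chi^2$ tail bound and a union bound, $G^c$ is negligible for large $C_1$. On $G$,
$$\ell\le C_1(K+1)L-|v|^2/4 .$$

Put $\lambda=1/(8C_1L)$ and $\phi=K+\lambda|v|^2$. There are two cases.

- If $\lambda|v|^2\le K+1$, then $\phi\le3K+2-\lambda|v|^2$.
- Otherwise, on $G$, we have $\ell\le-|v|^2/8\le-2\lambda|v|^2$, so $\phi+\ell\le K-\lambda|v|^2$.

Hence, on $G$,
$$e^{\phi+\ell}\le e^{3K+2-\lambda|v|^2}(1+e^\ell).$$
Now use $Ee^\ell=1$, Lemma 1(a), Lemma 4 with $P=I$, $b=0$, $\Lambda=\lambda$, and Lemma 5. They give $E[\Pi_Y[\phi]\mid G]\le C(H+\kappa L)$. Since $k\le\min\{K,m\}$, adding the negligible event yields
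$$\mathcal Q\le CL(H+\kappa L),\qquad E\,\Pi_Y[k]\le C(H+\kappa L). \tag{6}$$

**Lower bounds.** The method is the comparison of prior masses of Castillo (2008), applied after cancelling $(1-\alpha)^m$. If $\kappa_*\ge CH$ with $C$ large, then
$$\log Z_0\ge m\log(1-\alpha)+\theta\kappa_*/2,\qquad \mathcal Q\le CL^2\kappa .$$
We have $\Pi[e^{-Lk}]=(1-\alpha+\alpha/n)^m\le C(1-\alpha)^m$. So (5) with $\phi=-Lk$ gives $E\,\Pi_Y[k]\ge c\kappa_*/L$.

For the error, choose
$$\Lambda=C_2\frac\kappa{\kappa_*},\qquad\lambda=\frac{\kappa_*}{C_2\kappa L^2},\qquad b=\frac{c\lambda n}\kappa .$$
Take $P$ from Lemma 3(b), so that $\operatorname{rank}P\lesssim\kappa$. Apply (5) with $\phi=-v^\top\Omega v/2$, and then Lemma 4:
$$\tfrac12(\lambda\mathcal Q+\Lambda\mathcal Q^P)\ge\theta\kappa_*/2-C\kappa/\Lambda-C .$$
Both $\lambda\mathcal Q$ and $\kappa/\Lambda$ are at most $C\kappa_*/C_2$, and $\kappa_*\ge L$. For large $C_2$, it follows that $\Lambda\mathcal Q^P\ge c\kappa_*$. Thus $\mathcal Q^P\gtrsim\kappa$, and Lemma 1(b) gives $\mathcal E\gtrsim\kappa$. ∎

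### A.3 The limiting covariance

Put $M=(I+\Sigma)^{-1}$ and $\zeta_R=M^{1/2}1_R$.

**Lemma 6.** *With $B=C\sqrt nL^{2p}$, every box satisfies $|\zeta_R|^2\le B$. Consequently,*
$$\operatorname{tr}(\Sigma M)\le CB,\qquad\log\det(I+\Sigma)\le CBL .$$
*There is also a subspace $\mathcal V_*$ of dimension at most $CB$ such that $a^\top Ma\ge\frac12\operatorname{dist}^2(a,\mathcal V_*)$ for all $a$.*

*Proof.* For $\mathbf s\in\{1,\dots,n-1\}^p$, let $u_{\mathbf s}$ be the indicator of the orthant above $\mathbf s$. A tree can split the axes in order along its upper branch and then stop. So this orthant is a leaf with probability at least $cn^{-p}$, and $\Sigma\succeq cn^{-p}\sum_{\mathbf s}u_{\mathbf s}u_{\mathbf s}^\top$. It follows that any $a=\sum h(\mathbf s)u_{\mathbf s}$ satisfies
$$a^\top Ma\le\min\Big\{|a|^2,\ Cn^p\sum_{\mathbf s}h(\mathbf s)^2\Big\}. \tag{7}$$
Up to a vector of bounded norm, a box is a signed sum of at most $2^p$ such orthants. It therefore suffices to treat one orthant.

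On one axis, with $D=\lceil\log_2n\rceil$, take nested intervals
$$\{s\}=I_0\subseteq\dots\subseteq I_D=\{1,\dots,n-1\},\qquad\#I_j=\min\{2^j,n-1\}.$$
Let $\varphi_j$ be the average of the steps $1\{x>t\}$ over $t\in I_j$. Put $\delta_j=\varphi_j-\varphi_{j+1}$ for $j<D$, and $\delta_D=\varphi_D$. Then $1\{x>s\}=\sum_j\delta_j$. Each $\delta_j$ is bounded by 1 and supported on an interval of length at most $2^{j+1}$. Its coefficients in the steps have sum of squares at most $2^{1-j}$.

Multiplying over the axes writes $u_{\mathbf s}$ as a sum of $(D+1)^p$ products $a$. For the product with levels $j_1,\dots,j_p$, let $\omega=\prod_i(2^{j_i}/n)$. By (1) and (7),
$$a^\top Ma\le C\min\{n\omega+\sqrt n,\ 1/\omega\}\le C\sqrt n .$$
The triangle inequality gives the first claim.

Next, $\operatorname{tr}(\Sigma M)=\Pi\big[\sum_{R\in T_1}|\zeta_R|^2\big]\le CB$. The eigenvalues $x$ of $\Sigma$ are at most $n$, so $\log(1+x)\le CLx/(1+x)$, which bounds the determinant. For $\mathcal V_*$, take the span of the eigenvectors with eigenvalue above 1. ∎

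The next step is the usual leverage argument for random features (Bach 2017; Rudi and Rosasco 2017). It uses the matrix Bernstein inequality (Tropp 2012, Theorem 6.2). Let $X_1,\dots,X_m$ be i.i.d. centered symmetric $d\times d$ matrices, with the mean of $(\pm X_1)^r$ at most $\frac12r!\,\sigma^2\rho^{r-2}I$ for all $r\ge2$. Then
$$\Pr\Big(\big\|\textstyle\sum_jX_j\big\|\ge t\Big)\le2d\exp\Big(-\dfrac{t^2}{2m\sigma^2+2\rho t}\Big). \tag{8}$$

Put $A_j=\sum_{R\in T_j}\zeta_R\zeta_R^\top$. Then $\Pi[A_j]=\Sigma M\preceq I$ and $\operatorname{tr}A_j\le B|T_j|$. With $X_j=A_j-\Sigma M$, define
$$\Delta=\frac1m\sum_jX_j=M^{1/2}(\Sigma_T-\Sigma)M^{1/2}.$$

**Lemma 7.** *For $0<\delta\le1$, $\ \Pi(\|\Delta\|\ge\delta)\le2n\,e^{-c\delta^2m/(BL)}$.*

*Proof.* We have $\|X_1\|\le B|T_1|$. By Lemma 2, $\Pi[|T_1|^r;\,|T_1|>L]\le Cr!/n$. Splitting on the event $|T_1|\le L$ gives
$$\Pi[X_1^2]\preceq\Pi[A_1^2]\preceq CBL\,I,$$
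$$\Pi[(\pm X_1)^r]\preceq(BL)^{r-2}\Pi[X_1^2]+\frac{Cr!B^r}nI\preceq r!(CBL)^{r-1}I .$$
Apply (8). ∎

### A.4 Proof of Theorems 1 and 2

**Minimax bound.** Take $N=\lceil n^{1/3}\rceil$ disjoint slabs $w_i$ along the first axis, each with $\lfloor n/N\rfloor$ points. Let $f_0=(V/N)\sum_i\epsilon_iw_i\in\mathcal F$, with $\epsilon$ uniform on $\{0,1\}^N$. This gives $N$ independent two-point problems with separation of constant order. The Bayes risk is therefore at least $cN$, which proves Theorem 1(3).

**Few trees.** Suppose $1\ll m\le\sqrt nL^{2p+5}$. By Lemma 3(c), $H\lesssim n^{1/3}$, so (6) gives $\mathcal Q\lesssim n^{1/3}+\kappa$. If $m\gg n^{4/9}$, then $\kappa_*\ge CH$, and Section A.2 gives $\mathcal E\asymp\mathcal Q\asymp E\,\Pi_Y[k]\asymp\kappa$. For smaller $m$, the minimax bound already matches. This proves both theorems in this range, in which Theorem 2(2) is trivial.

From now on $\sqrt nL^{2p+5}<m\le\infty$, so $m\ge BL^4$. For $m=\infty$, read $\Sigma_T=\Sigma$.

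**Marginal likelihood.** By concavity, $\Pi[\log\det(I+\Sigma_T)]\le CBL$. By Markov's inequality and Lemma 7, with prior probability at least $1/2$ we have both $\log\det(I+\Sigma_T)\le CBL$ and $\|\Delta\|\le1/2$. On this event,
$$f_0^\top(I+\Sigma_T)^{-1}f_0\le2f_0^\top Mf_0\le2V^2B .$$
So (3) gives
$$\log Z_0\ge-CBL. \tag{9}$$
For finite $m$, Hoeffding's inequality gives $\Pi[e^{(k-\alpha m)^2/m}]\le C$. Now (5) and (9) prove Theorem 2(2).

**Upper bound.** Take $P$ from Lemma 3(b) with $b=\sqrt n$, and let $\xi^\perp=(I-P)\xi$. The symmetric event
$$G=\Big\{|P\xi|^2\le C(\operatorname{rank}P+L),\quad\max_R\langle\xi^\perp,1_R\rangle^2\le C\sqrt nL\Big\}$$
has a negligible complement. Completing the square,
$$2\ell+\tfrac12|v|^2\le2|P\xi|^2+2\langle\xi^\perp,f\rangle-2\langle\xi^\perp,f_0\rangle .$$
On $G$, the first and last terms are $\lesssim\sqrt n$. For the middle one, integrate out the leaf values. With $t=C\sqrt nL/m\le1$,
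$$\Pi\big[e^{2\langle\xi^\perp,f\rangle}\big]\le\Pi[e^{t|T_1|}]^m\le\Pi[e^{|T_1|}]^{tm}\le e^{C\sqrt nL}.$$
The case $m=\infty$ follows by taking the limit. Hence
$$\log\Pi\big[e^{2\ell+|v|^2/2}\big]\lesssim\sqrt n\quad\text{on }G. \tag{10}$$
By Cauchy–Schwarz, the same bound holds for $\log\Pi[e^{\ell+|v|^2/4}]$. Lemma 1(a) with $\phi=|v|^2/4$, together with (9), gives $\mathcal Q\lesssim\sqrt n$.

**Lower bound.** Let $J=\lceil C_3BL\rceil$ and $h=\lfloor n/(4J)\rfloor$. Take $J$ disjoint blocks of $4h$ consecutive ranks on the first axis. Let $\psi_i$ be the unit vector that equals $-(4h)^{-1/2}$ on the lower half of block $i$, and $(4h)^{-1/2}$ on its upper half. Let $P$ project on the span of the $\psi_i$.

If $s$ lies in the middle half of block $i$, then $\langle u_s,\psi_i\rangle\ge\sqrt h/2$, and $u_s$ is orthogonal to the other $\psi$'s. Let $N_i$ count the stumps with such a cutpoint. Given $T$, the covariance of $(\langle f,\psi_i\rangle)_i$ is at least $\operatorname{diag}(N_ih/(4m))$. With $\Lambda=J/h$, (2) gives
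$$\Pi\big[e^{-\Lambda|Pv|^2}\big]\le\Pi\Big[\prod_{i\le J}\Big(1+\frac{JN_i}{2m}\Big)^{-1/2}\Big].$$
Each $N_i$ is binomial with mean at least $cm/J\ge8$. By Chebyshev's inequality, each factor has expectation at most $1-c$.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). So the expectation of a product of nonnegative decreasing functions of distinct counts is at most the product of the expectations. The right side is therefore at most $e^{-cJ}$, with $c$ independent of $C_3$. For $m=\infty$ the covariance is at least $c(h/J)I$, and the same bound holds.

By (5) and (9), $\Lambda\mathcal Q^P\ge cJ-CBL\ge cJ/2$ for large $C_3$. So $\mathcal Q^P\ge ch\gtrsim\sqrt n$, while $\operatorname{rank}P=J\lesssim\sqrt n$. Lemma 1(b) gives $\mathcal E\gtrsim\sqrt n$. ∎

### A.5 Proof of Theorem 4

Let $z=M^{1/2}Y$. It is standard Normal under $P_\infty$. Under $P_m$, given $T$, it is $\mathcal N(0,I+\Delta)$. In this section, $E$ also averages over the prior.

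**Many trees.** I use the truncated second moment method (Ingster and Suslina 2003). Put $\delta=CL\sqrt{B/m}$, and call a forest good if
$$\|\Delta\|\le\delta,\qquad\|\Delta\|_F^2\le LB^2/m .$$
We have $E\|\Delta\|_F^2\le E(\operatorname{tr}A_1)^2/m\le CB^2/m$. With Lemma 7, this shows that forests are good with probability $1-o(1)$.

Let $g$ be the density, with respect to $P_\infty$, of the part of $P_m$ that comes from good forests. A Gaussian integral gives, for two independent forests,
$$\int g^2dP_\infty=E\big[\det(I-\Delta\Delta')^{-1/2};\ \text{both good}\big].$$
For good forests, $\|\Delta\Delta'\|\le\delta^2\le1/2$. Expanding the logarithm,
$$-\tfrac12\log\det(I-\Delta\Delta')\le\tfrac12\operatorname{tr}(\Delta\Delta')+\|\Delta\Delta'\|_F^2\le\tfrac12\operatorname{tr}(\Delta\Delta')+\delta^2LB^2/m .$$

Fix a good $\Delta$, and drop the restriction on $\Delta'$. Then $\operatorname{tr}(\Delta\Delta')$ is a sum of $m$ i.i.d. centered terms, the $j$-th bounded by $C\delta B|T_j'|/m$. Since $\delta B/m\to0$, Lemma 2 gives $E'e^{\operatorname{tr}(\Delta\Delta')/2}\le e^{C\delta^2B^2/m}$. Therefore
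$$\int g^2dP_\infty\le\exp(CL^3B^3/m^2)\to1$$
when $m\gg n^{3/4}$. Since $\int g\,dP_\infty\to1$, it follows that $g\to1$ in $L^2(P_\infty)$. The total variation distance tends to 0.

**Few trees: the statistic.** Put $e_s=M^{1/2}u_s/\sqrt B$ and $\sigma_s^2=|e_s|^2\le1$. Write $\operatorname{avg}$ for the average over $s$ or $t$ in $\{1,\dots,n-1\}$. By Lemma 2, $\Sigma\succeq c\operatorname{avg}_su_su_s^\top$, so
$$\operatorname{avg}_se_se_s^\top\preceq(C/B)I. \tag{11}$$
With $U_s=\langle z,e_s\rangle$, define
$$S=\operatorname{avg}_s\big(U_s^4-6\sigma_s^2U_s^2+3\sigma_s^4\big).$$

Under $P_m$, we have $z=m^{-1/2}\sum_j\eta_j+M^{1/2}\xi$. The $\eta_j$ are i.i.d. copies of $\eta=\sum_{R\in T_1}\nu_R\zeta_R$, with standard Normal $\nu_R$. The vector $\eta$ is symmetric, and $E\eta\eta^\top\preceq I$. Also $|\eta|\le\sqrt B\,\Gamma$, where $\Gamma=\sum_R|\nu_R|$ satisfies $Ee^\Gamma\le C$.

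Put $y_s=\langle\eta,e_s\rangle$. Then
$$Ey_s^2\le1,\qquad|y_s|\le\sqrt B\,\Gamma,\qquad\operatorname{avg}_sy_s^2\le C\Gamma^2. \tag{12}$$
Splitting on the event $\Gamma\le CL$ gives $Ey_s^{2r}\lesssim B^{r-1}$ for $1\le r\le4$.

**The mean.** The mean of $S$ is the average fourth cumulant of $U_s$. It is 0 under $P_\infty$, and at least $(\operatorname{avg}_sEy_s^4-3)/m$ under $P_m$.

If $T_1$ is the stump at $t$, then $y_s$ is Normal with variance at least $B\langle e_s,e_t\rangle^2$. Since $|e_s-e_t|^2\le|s-t|/B$, we have $\langle e_s,e_t\rangle\ge\sigma_s^2/2$ whenever $|s-t|\le B\sigma_s^2/4$. At least $B\sigma_s^2/4$ values of $t$ qualify, so
$$Ey_s^4\ge c(B^3/n)\,\sigma_s^{10}.$$
Lemma 3(a), applied to $\mathcal V_*$, shows that $\sigma_s^2\ge cn/B^2\gtrsim1$ for at least half of the values of $s$. Hence $ES\gtrsim B/m$ under $P_m$.

**The variance.** Let $\gamma_{ab}$ be the joint cumulant of $a$ copies of $U_s$ and $b$ copies of $U_t$. Cumulants of odd order vanish, so each summand of $S$ is the fourth Appell polynomial of $U_s$ plus a constant.

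By the diagram formula (Giraitis and Surgailis 1986), the covariance of two such polynomials is a sum of products of cumulants. The sum runs over the partitions of the $4+4$ variables in which every block meets both groups. This gives
$$\operatorname{Var}S=\operatorname{avg}_{s,t}\big(24\gamma_{11}^4+72\gamma_{22}\gamma_{11}^2+18\gamma_{22}^2+16\gamma_{31}\gamma_{13}+16\gamma_{33}\gamma_{11}+\gamma_{44}\big).$$
Here $\gamma_{11}=\langle e_s,e_t\rangle$, so $|\gamma_{11}|\le1$, and $\operatorname{avg}\gamma_{11}^2\le C/B$ by (11). Under $P_\infty$ the other cumulants vanish, and $\operatorname{Var}S\le C/B$.

Under $P_m$, for $a+b=2r\ge4$, the quantity $m^{r-1}\gamma_{ab}$ is the corresponding cumulant of $(y_s,y_t)$. It equals $Ey_s^ay_t^b$ plus products of at least two moments of even order. By Hölder's inequality, these products are $\lesssim B^{r-2}$. For $a,b\ge2$, (12) gives $\operatorname{avg}E|y_s^ay_t^b|\le CB^{r-2}$. Finally, by (11) and $E\eta\eta^\top\preceq I$,
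$$\operatorname{avg}_t(Ey_s^3y_t)^2\le\frac CB|Ey_s^3\eta|^2\le\frac CBEy_s^6\lesssim B .$$
Altogether,
$$|\gamma_{22}|\lesssim\frac Bm,\quad\operatorname{avg}|\gamma_{22}|\lesssim\frac1m,\quad\operatorname{avg}\gamma_{31}^2\lesssim\frac B{m^2},\quad\operatorname{avg}|\gamma_{33}|\lesssim\frac B{m^2},\quad\operatorname{avg}|\gamma_{44}|\lesssim\frac{B^2}{m^3},$$
and $\gamma_{13}$ satisfies the same bound as $\gamma_{31}$. Under both laws, therefore,
$$\frac{\operatorname{Var}S}{(B/m)^2}\lesssim\frac{m^2}{B^3}+\frac m{B^2}+\frac1B+\frac1m .$$
For $1\ll m\ll n^{3/4}$, this is smaller than any required power of $1/L$. By Chebyshev's inequality, comparing $S$ with half of its mean under $P_m$ is a test whose two error probabilities vanish. ∎

### A.6 Proof of Theorem 5

**Part 1.** Take $N=\lceil CB\rceil\ge2\dim\mathcal V_*$ disjoint slabs along the first axis, each with $h=\lfloor n/N\rfloor$ points. Then $h\asymp\sqrt n$ and $h\le m$. The squared projections of the slabs on $\mathcal V_*$ sum to at most $h\dim\mathcal V_*$. So one slab, $w=1_R$, has $\operatorname{dist}^2(w,\mathcal V_*)\ge h/2$. For $f_0=Vw$,
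$$E\langle f_0-\hat f_\infty,w\rangle=Vw^\top Mw\ge Vh/4. \tag{13}$$

Let $t^*$ be a tree with at most three leaves, one of which is $R$. Let $T^*$ be $T$ with its first tree replaced by $t^*$. Write $\mathcal L(T)$ for the $\mathcal N(0,I+\Sigma_T)$ density at $Y$. Then
$$\Pi_Y\Big[\frac{\mathcal L(T^*)}{\mathcal L(T)}\Big]=\frac{\Pi_Y(T_1=t^*)}{\Pi(T_1=t^*)}\le n^C. \tag{14}$$

Let $\hat\mu$ be the minimizer in (4) for $a=Y$, and let $r=Y-f_T$. The value of a leaf $R'$ is $\langle1_{R'},r\rangle/m$. Let $\hat\mu_1$ and $g_1$ be the leaf values and the fitted function of the first tree. Then
$$\langle r,g_1\rangle=m|\hat\mu_1|^2,\qquad|g_1|^2\le n|\hat\mu_1|^2 .$$
In (4) for $T^*$, keep the leaf values of the other trees, and replace $g_1$ by $\tau w$. The objective changes by at most
$$(m+2n)|\hat\mu_1|^2-2\tau\langle r,w\rangle+3m\tau^2 .$$
Take $\tau=\langle r,w\rangle/(3m)$. Replacing $T$ by $T^*$ increases the log-determinant by at most $3\log(1+n)$. Hence
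$$2\log\frac{\mathcal L(T^*)}{\mathcal L(T)}\ge\frac{\langle r,w\rangle^2}{3m}-3n|\hat\mu_1|^2-CL .$$

The posterior is exchangeable in the trees, and $m|\hat\mu|^2=\langle r,f_T\rangle\le\langle Y,f_T\rangle$. Jensen's inequality in (14) therefore gives
$$\Pi_Y\langle r,w\rangle^2\le CmL+\frac{9n}m\langle Y,\hat f_m\rangle .$$
By Lemma 1(b) and Theorem 1,
$$E\langle Y,\hat f_m\rangle\le|f_0|^2+|f_0|\sqrt{\mathcal Q}+\mathcal Q\lesssim\sqrt n .$$
Since $\Pi_Y[r]=Y-\hat f_m$, it follows that
$$\big(E\langle f_0-\hat f_m,w\rangle\big)^2\lesssim m+n^{3/2}/m .$$
For $\sqrt n\ll m\ll n$, the left side is thus $o(h^2)$. Together with (13), this proves the claims about the averages over $R$. By Cauchy–Schwarz, $E|\hat f_m-\hat f_\infty|^2\ge(Vh/8)^2/h\gtrsim\sqrt n$.

**Part 2.** The vector $d=\nabla\log Z(0)$ is the posterior mean of $v$ at $Y=f_0$, so $|d|\le2V\sqrt n$. Intersect the event $G$ of (10) with the events
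$$|\langle\xi,d\rangle|\le C\sqrt{nL},\qquad\max_R\langle M1_R,\xi\rangle^2\le CBL .$$
The complement is still negligible. Fix $\xi$ in this intersection.

By convexity and (9), $\log Z(\xi)\ge\log Z_0+\langle\xi,d\rangle\ge-CBL$. By (10) and Cauchy–Schwarz, there is a deterministic $x\asymp\sqrt n$ such that every set $\mathcal S$ of forests satisfies
$$\Pi_Y(\mathcal S)\le\Pi(\mathcal S)^{1/2}e^{x/4}. \tag{15}$$
The set $\mathcal S$ may depend on $\xi$.

By Lemma 7, outside a set of prior probability $2ne^{-x}$,
$$\|\Delta\|^2\le CBLx/m\le1/4 .$$
There, $|\Delta M^{1/2}f_0|^2\le V^2B\|\Delta\|^2\lesssim n^{3/2}/m$.

The vectors $X_jM^{1/2}\xi$ are i.i.d. and centered under the prior, with norms at most $CB\sqrt L\,|T_j|$. Apply (8) to their symmetric dilations, with $\sigma$ and $\rho$ both equal to $CB\sqrt L$. Since $x\le m$, outside a set of prior probability $2(n+1)e^{-x}$,
$$|\Delta M^{1/2}\xi|^2\le CB^2Lx/m\lesssim n^{3/2}/m .$$
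By (15), the two exceptional sets have posterior probability at most $n^{-4}$.

Finally,
$$f_T-\hat f_\infty=M^{1/2}(I+\Delta)^{-1}\Delta M^{1/2}Y .$$
Outside the exceptional sets, its squared norm is $\lesssim n^{3/2}/m$. In every case it is at most $|Y|^2$. Since $\hat f_m=\Pi_Y[f_T]$, Jensen's inequality gives $E|\hat f_m-\hat f_\infty|^2\lesssim1+n^{3/2}/m$. The comparison with $\mathcal E_\infty$ follows from Theorem 1(2). ∎
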